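# Difference-in-Differences for Ordinal Outcomes: No Middle Ground between the Location-Scale Model and the Nonparametric Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** With an ordinal outcome, the distributional parallel trends assumption only bounds the treatment effect. Yamauchi (2020) obtains point identification by also placing the latent outcomes in a known location-scale family. A more flexible family might be expected to offer a compromise. I show that it cannot. Consider any family of continuous, strictly increasing latent distributions that contains the counterfactual whenever it contains the three observed distributions, and that can fit any pair of three-category response distributions. Either it is a location-scale family, up to relabeling the latent variable, or it is dense among all such distributions. In the second case, every confidence interval that is valid under the family is valid without it. The result follows from a complete classification that assumes no smoothness, connectedness or finite dimension. The classification also yields a three-parameter projective model, which point identifies effects on four-category outcomes.

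## 1 Introduction

A difference-in-differences (DID) analysis reconstructs one missing distribution, that of the treated group without treatment, from three observed ones. For continuous outcomes, Athey and Imbens (2006) do this without any distributional assumption. An ordinal response, however, reveals each latent distribution at only a few cutoffs, and the same approach gives bounds that are often wide.

Yamauchi (2020) closes this gap by assuming that the latent distributions belong to a known location-scale family. The resulting estimator is simple, but the assumption is demanding. The analyst must know the shape of the latent error, and with four or more categories the family cannot reproduce arbitrary response distributions. It is natural to look for a weaker assumption that still improves on the bounds.

In this paper, I determine all the families that can take the place of the location-scale family. I require that the family never contradict parallel trends: if three of its members generate the observed cells, then the implied counterfactual is also a member. The main result is a dichotomy. Among such families that can fit arbitrary three-category data, the location-scale families are the only ones with any statistical content. Every other one returns the analyst to the nonparametric bounds. If the family is only asked to fit binary data, the possibilities can still be listed, and one of them is a new point-identifying model.

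The paper builds on the literature on non-linear DID. Ghanem, Kédagni and Mourifié (2023) and Hounyo (2026) study sharp bounds for discrete outcomes without distributional assumptions. Roth and Sant'Anna (2023) characterize when mean parallel trends holds under every monotone transformation. These papers do not ask which distributional assumptions are available.

Mathematically, the problem is to classify the closed transitive groups of increasing homeomorphisms of the line. The closest earlier results impose one of two additional conditions. In measurement theory, Narens (1981) and Alper (1987) show that a transitive group is conjugate to an affine group if, for some $N$, its elements are determined by their values at any $N$ points. This covers the case of Theorem 1 in which the response distribution determines the latent one, but says nothing about partial identification. For the circle, Giblin and Markovic (2006) prove a classification proposed by Ghys (2001) for groups that contain a nonconstant continuous path. The classification below is for the line and needs neither condition.

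Section 2 illustrates the problem. Section 3 states the results, and Section 4 discusses their scope. All proofs are in Appendix A.

## 2 The Choice of a Latent Distribution

### 2.1 Two answers from the same data

Take the numerical example in Appendix C of Yamauchi (2020). The response shares of the control group move from $(0.2,0.5,0.3)$ to $(0.2,0.4,0.4)$, and the treated group starts at $(0.3,0.5,0.2)$. The normal location-scale model sets the counterfactual share of the top category to about $0.31$. Without that model, distributional parallel trends says only that the share is between $0$ and $0.4$. If the observed share after treatment were $0.35$, the sign of the effect would rest on the distributional assumption.

### 2.2 The methodological question

An analyst who doubts normality might also admit logistic or skewed latent distributions. An analyst who uses the same model for subgroups and for the pooled sample must admit mixtures. An analyst with a five-point scale might ask for a family large enough to fit the responses. Each hopes for an answer somewhere between the point and the bounds. The question is whether a family compatible with parallel trends can deliver one.

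## 3 The Main Results

### 3.1 The setup

Let $Y_{dt}\in\{0,\dots,J-1\}$ be the untreated potential outcome of group $d\in\{0,1\}$ in period $t\in\{0,1\}$. Write $p_{dt,j}=\mathbb P(Y_{dt}<j)$ and $p_{dt}=(p_{dt,1},\dots,p_{dt,J-1})$. All response distributions are taken to give positive probability to every category. The vectors $p_{00},p_{01},p_{10}$ are observed. The cumulative effect on the treated is
$$\Delta_j=\mathbb P(Y_{i1}(1)\ge j\mid D_i=1)-(1-p_{11,j}),$$
so the task is to learn $p_{11}$.

Let $\mathcal D$ be the set of continuous, strictly increasing distribution functions on $\mathbb R$, with the uniform metric. Let $H$ be the group of increasing homeomorphisms of $\mathbb R$. The analyst chooses a nonempty family $\mathcal F\subseteq\mathcal D$.

**Assumption 1 (Index model).** There are cutoffs $\kappa_1<\dots<\kappa_{J-1}$ and latent distributions $F_{dt}\in\mathcal F$ such that $p_{dt,j}=F_{dt}(\kappa_j)$.

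**Assumption 2 (Distributional parallel trends).** $F_{11}=F_{01}\circ F_{00}^{-1}\circ F_{10}$.

This is Assumption 3 of Yamauchi (2020). The formula of Athey and Imbens (2006) exchanges the cells $01$ and $10$, and every result below holds for their version after the same exchange.

The identified set $\Theta_{\mathcal F}$ consists of the values of $p_{11}$ that are compatible with the observed vectors and Assumptions 1 and 2. With $\mathcal F=\mathcal D$, the map $F_{01}\circ F_{00}^{-1}$ can be any increasing bijection of $(0,1)$ that takes $p_{00}$ to $p_{01}$. The closure of $\Theta_{\mathcal D}$ is therefore the set $\mathcal B$ of nondecreasing vectors whose $j$th entry lies between the Athey–Imbens bounds
$$\underline p_j=\max\{p_{01,k}:p_{00,k}\le p_{10,j}\},\qquad \overline p_j=\min\{p_{01,k}:p_{00,k}\ge p_{10,j}\}.$$
Here $k$ ranges over $0,\dots,J$, with $p_{dt,0}=0$ and $p_{dt,J}=1$.

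**Assumption 3 (Compatibility).** If $F_{00},F_{01},F_{10}\in\mathcal F$, then $F_{01}\circ F_{00}^{-1}\circ F_{10}\in\mathcal F$.

Assumption 3 concerns the family, not the data. Proposition 1 of Yamauchi (2020) establishes it for location-scale families. When it fails, there are three admissible latent distributions for which Assumptions 1 and 2 contradict each other. Exempting the counterfactual cell from $\mathcal F$ only postpones the conflict, because with a second pre-treatment period all four cells of the placebo comparison are observed.

Call $\mathcal F$ **$J$-saturated** if any two $J$-category distributions can be generated by two members of $\mathcal F$ with common cutoffs. This implies $(J-1)$-saturation. Every location-scale family is 3-saturated.

Call $\mathcal F$ **measurable** if $\mathcal F=\{F_\beta\}$, where $\beta$ ranges over a Borel subset of a Polish space and each $F_\beta(y)$ is Borel in $\beta$. The parameter may be infinite-dimensional.

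### 3.2 Identification

**Theorem 1 (No middle ground).** *Let $\mathcal F$ be 3-saturated and satisfy Assumption 3. Exactly one of the following holds.*

*(a) There are $\Lambda\in\mathcal D$ and $h\in H$ such that*
$$\mathcal F=\Big\{y\mapsto\Lambda\Big(\frac{h(y)-\mu}{\sigma}\Big):\mu\in\mathbb R,\ \sigma>0\Big\}.$$
*Such a family is not 4-saturated.*

*(b) $\mathcal F$ is dense in $\mathcal D$.*

*In case (b), if $\mathcal F$ is measurable and $J$-saturated, then the closure of $\Theta_{\mathcal F}$ equals $\mathcal B$ for every triple of observed $J$-category distributions.*

In case (a), $h$ only relabels the latent variable, so we recover Yamauchi's model. With $x_{dt,j}=\Lambda^{-1}(p_{dt,j})$, the counterfactual is given by
$$x_{11,j}=x_{01,1}+\frac{x_{01,2}-x_{01,1}}{x_{00,2}-x_{00,1}}\,(x_{10,j}-x_{00,1}).$$
For $J\ge4$, Theorem 1 is an impossibility result. A measurable, compatible family that can fit all response distributions never tightens the bounds.

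The next result addresses the other two relaxations in Section 2.2.

**Proposition 1 (Enlarging and pooling).** *Let $\mathcal F$ satisfy Assumption 3.*

*(i) If $\mathcal F$ strictly contains a family of the form (a), then $\Theta_{\mathcal F}=\Theta_{\mathcal D}$ for every $J$ and all observed distributions.*

*(ii) If $\mathcal F$ is 3-saturated and closed under mixtures, then it is dense in $\mathcal D$.*

Thus a compatible family that contains the normal distributions and one other member of $\mathcal D$ has no identifying power. Part (i) is an analogue for the line of the maximality of the Möbius group proved by Giblin and Markovic (2006).

### 3.3 The complete list of families

Theorem 1 follows from a classification that asks only for 2-saturation. Define the following subgroups of $H$.

- $\mathrm{Aff}_S$ consists of the maps $u\mapsto\sigma u+\mu$ with $\mu\in\mathbb R$ and $\sigma\in S$. Here $S$ is $\{1\}$, the integer powers of some $\lambda>1$, or $(0,\infty)$. Write $\mathrm{Tr}$ in the first case and $\mathrm{Aff}$ in the last.
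- $\mathrm{Proj}$ consists of the $g\in H$ with $\tan g(u)=(a\tan u+b)/(c\tan u+d)$ for some $a,b,c,d$ with $ad-bc>0$. Both sides take values in $\mathbb R\cup\{\infty\}$.
- $H_\pi$ consists of the $g\in H$ with $g(u+\pi)=g(u)+\pi$.

**Theorem 2 (Classification).** *Let $\mathcal F$ be 2-saturated and satisfy Assumption 3. There are $\Lambda\in\mathcal D$ and $h\in H$ such that the closure of $\mathcal F$ in $\mathcal D$ is $\{\Lambda\circ g\circ h:g\in G\}$, where $G$ is one of $\mathrm{Aff}_S$, $\mathrm{Proj}$, $H_\pi$ and $H$.*

The last two families are infinite-dimensional, and finitely many cutoffs never determine one of their members. The others have at most three parameters. The three-parameter case gives a model that is exactly identified with four categories. For a triple $x$, define the cross-ratio
$$R(u;x)=\frac{\sin(u-x_1)\,\sin(x_2-x_3)}{\sin(u-x_3)\,\sin(x_2-x_1)}\in\mathbb R\cup\{\infty\}.$$

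**Proposition 2 (Projective DID).** *Let $J=4$, $\mathcal F=\{\Lambda\circ g:g\in\mathrm{Proj}\}$ and $x_{dt,j}=\Lambda^{-1}(p_{dt,j})$. Suppose that $x_{dt,3}-x_{dt,1}<\pi$ in the three observed cells. Then $\Theta_{\mathcal F}$ is a single point, determined by*
$$R(x_{11,j};x_{01})=R(x_{10,j};x_{00}),\qquad \Big\lfloor\frac{x_{11,j}-x_{01,1}}{\pi}\Big\rfloor=\Big\lfloor\frac{x_{10,j}-x_{00,1}}{\pi}\Big\rfloor .$$

For example, let $\Lambda(u)=\Phi(2u)$, where $\Phi$ is the standard normal distribution function. The condition then holds whenever both extreme categories have probability at least $0.001$ in each observed cell. The list in Theorem 2 has no four-parameter counterpart for five-point scales.

### 3.4 Inference

Density has a finite-sample consequence that needs neither measurability nor $J$-saturation. Allow any finite number of groups and periods and any pattern of treatment, including staggered adoption. Assumption 2 becomes $F_{dt}=F_{0t}\circ F_{00}^{-1}\circ F_{d0}$.

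Write the untreated latent outcome of unit $i$ in group $d$ as $F_{dt}^{-1}(\xi_{it})$, where $\xi_{it}$ is uniform on $(0,1)$. Fix a finite sample size, the group memberships, and any joint law of the $\xi_{it}$ and the treated responses.

**Proposition 3 (Confidence intervals).** *Let $\mathcal F$ be as in Theorem 1(b). Let $C$ be a closed confidence interval for the effect $\Delta_j$ in a treated cell. If $C$ has coverage at least $1-\alpha$ under every model satisfying Assumptions 1 and 2, then it also does so when $\mathcal F$ is replaced by $\mathcal D$. In the two-by-two design, its length is at least $\overline p_j-\underline p_j$ with probability at least $1-2\alpha$.*

Additional pre-treatment periods and control groups can narrow the nonparametric bounds. Proposition 3 says that a family in case (b) adds nothing further.

## 4 Concluding Remarks

The location-scale assumption may look like one convenient choice among many. The results show that it is the only informative one among compatible families that can fit three-category data. An analyst can choose the link $\Lambda$, but cannot enlarge the family without losing all that it provides.

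The results cover assumptions that place each latent distribution in a stated family. They do not cover restrictions that tie the cells together, such as a common but unknown link or a bound on the curvature of $F_{01}\circ F_{00}^{-1}$. Nor do they cover latent distributions with atoms or bounded support, or families that violate Assumption 3. Theorem 1 indicates that weaker informative assumptions should be sought in such directions.

---

# Appendix

## A Proofs of Theorems and Propositions

Give $H$ the topology of pointwise convergence. It coincides with locally uniform convergence and makes $H$ a Polish group. Maps act on tuples coordinatewise.

A subgroup $G$ is **$k$-transitive on** an open interval $I$ if all increasing $k$-tuples from $I$ lie in one $G$-orbit. The interval is omitted when it is $\mathbb R$. An **identity neighborhood** is a symmetric open subset of $G$ containing $\mathrm{id}$.

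I use four classical theorems.

- **Effros (1965).** If a Polish group acts continuously and transitively on a Polish space, every orbit map $g\mapsto gx$ is open.
- **Hölder** (see Ghys 2001, Section 6). If no nonidentity element of a subgroup $\Gamma\le H$ has a fixed point, there is an injective homomorphism $\tau:\Gamma\to\mathbb R$ such that $\tau(\gamma)>0$ exactly when $\gamma(u)>u$ for all $u$.
- **Gleason–Yamabe** (see Tao 2014). A locally compact group has an open subgroup whose quotient by some compact normal subgroup is a Lie group.
- **Lie** (see Ghys 2001, Section 4.1). A faithful, continuous, transitive action of a connected Lie group on $\mathbb R$ is conjugate to $\mathrm{Tr}$, $\mathrm{Aff}$ or $\mathrm{Proj}$.

I also use Helly's selection theorem, the Baire property of analytic sets (Kechris 1995), and the completeness of Polish groups in their two-sided uniformity.

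### A.1 Lemmas

**Lemma 1 (Families as groups).** *Let $\mathcal F$ satisfy Assumption 3 and fix $\Lambda\in\mathcal F$. Then $G=\{\Lambda^{-1}\circ F:F\in\mathcal F\}$ is a subgroup of $H$, and $\mathcal F$ is $J$-saturated if and only if $G$ is $(J-1)$-transitive. If $x_{dt}=\Lambda^{-1}(p_{dt})$ and $x_{10}\in Gx_{00}$, then*
$$\Theta_{\mathcal F}=\{\Lambda(gx_{10}):g\in G,\ gx_{00}=x_{01}\}.\tag{A.1}$$

*Proof.* We have $\mathrm{id}\in G$. If $g=\Lambda^{-1}F$ and $g'=\Lambda^{-1}F'$ are in $G$, then $g^{-1}g'=\Lambda^{-1}(\Lambda F^{-1}F')\in G$. Two vectors $p,p'$ can be generated with common cutoffs exactly when $\Lambda^{-1}(p)$ and $\Lambda^{-1}(p')$ lie in one orbit, which gives the second claim.

Given a model $F_{dt}=\Lambda g_{dt}$, the element $g=g_{01}g_{00}^{-1}$ takes $x_{00}$ to $x_{01}$ and $x_{10}$ to $x_{11}$. Conversely, given $g$ as in (A.1), set $\kappa=x_{00}$, $g_{00}=\mathrm{id}$ and $g_{01}=g$. Choose $g_{10}\in G$ with $g_{10}x_{00}=x_{10}$, and set $g_{11}=gg_{10}$. ∎

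**In Lemmas 2–8, $G$ is a closed transitive subgroup of $H$.** Call a $k$-tuple **movable** if its orbit is open in $\mathbb R^k$. Single points are movable. So are $k$-tuples of distinct points in an interval on which $G$ is $k$-transitive, and their images under $G$. Effros's theorem gives:

> **(E)** If $x$ is movable, then $Vx$ is open for every open $V\subseteq G$. If also $x_m\to x$, then $x_m=w_mx$ for large $m$, with $w_m\in G$ and $w_m\to\mathrm{id}$.

In particular, every open subgroup of $G$ has open orbits in $\mathbb R$ and is therefore transitive.

Call $G$ **locally dense** if there is an open interval $I$ such that $t\in\overline{Gx}$ for every $k$ and all increasing $k$-tuples $x,t$ from $I$. Call $G$ **rigid** if every sequence in $G$ that tends to the identity on some nondegenerate interval tends to the identity in $G$.

The map $z$ in the next proof is a standard device for groups acting on one-dimensional spaces (see Ghys 2001).

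**Lemma 2 (From local to global density).** *If $G$ is locally dense, then $G=H$ or $G$ is conjugate to $H_\pi$.*

*Proof.* Let
$$z(a)=\sup\{c>a:\ g[a,c]\subset I\text{ for some }g\in G\}.$$
By transitivity, $z(a)\in(a,\infty]$. The function $z$ is nondecreasing and satisfies $z(ga)=gz(a)$. If increasing tuples $x,t$ satisfy $x_k<z(x_1)$ and $t_k<z(t_1)$, both can be moved into $I$, so $t\in\overline{Gx}$.

If $z$ is infinite at one point, it is infinite everywhere. Then $G$ is dense, and $G=H$.

Otherwise the range of $z$ is an invariant subset of $\mathbb R$, so $z$ is onto and hence continuous. The values it takes more than once form a countable invariant set, which must be empty. Thus $z\in H$ and $z(a)>a$ for all $a$. After conjugation, $z(a)=a+\pi$ and $G\subseteq H_\pi$. By the first paragraph, $G$ approximates each $f\in H_\pi$ on any finite subset of $[0,\pi)$, and hence on any finite subset of $\mathbb R$. So $G=H_\pi$. ∎

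**Lemma 3 (Failure of rigidity).** *If $G$ is not rigid, it is locally dense.*

*Proof.* For $a<b<c$, say that $c$ can be *lowered over* $[a,b]$ if some sequence $h_m\in G$ tends to the identity on $[a,b]$ and has $\limsup h_m(c)<c$. This relation is $G$-invariant. Call an open interval *good* if the relation holds for all $a<b<c$ in it.

*Step 1: a good interval exists.* By Helly's theorem, some sequence $g_m\in G$ converges pointwise to a nondecreasing $\varphi:\mathbb R\to[-\infty,\infty]$ that is the identity on an interval but not everywhere. After a reflection if necessary, there are $a_0<c_0$ such that $\varphi$ is the identity on $(a_0,c_0)$ but on no $(a_0,c)$ with $c>c_0$. The inverses $g_m^{-1}$ also tend to the identity on $(a_0,c_0)$.

There are points $c\ge c_0$ arbitrarily near $c_0$ with $\varphi(c)\ne c$. If $\varphi(c)<c$, then $g_m$ lowers $c$. If $\varphi(c)>c$, then $g_m^{-1}$ lowers every point of $(c,\varphi(c))$. Hence there are $c_l\to c_0$, each of which can be lowered over every $[a,b]\subset(a_0,c_0)$.

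By (E), $c_l=w_lc_0$ with $w_l\to\mathrm{id}$. For any such $[a,b]$, eventually $w_l[a,b]\subset(a_0,c_0)$. By invariance, $c_0$ itself can be lowered over $[a,b]$.

Fix $a_1\in(a_0,c_0)$. By (E), the set $\{wc_0:w\in G,\ wa_0<a_1\}$ contains an open interval $I$ with $c_0\in I\subset(a_1,\infty)$. If $a<b<c$ lie in $I$ and $c=wc_0$ for such a $w$, then $[a,b]\subset w(a_0,c_0)$. So $I$ is good.

*Step 2: if $a<b<c$ lie in a good interval, there are $h_m\in G$ with $h_m\to\mathrm{id}$ on $[a,b]$ and $h_m(c)\to b$.* Consider the finite limits of $h_m(c)$ over sequences tending uniformly to the identity on $[a,b]$. They form a closed subset of $[b,\infty)$ containing $c$. Let $s$ be its minimum, attained by $h_m$.

If $s>b$, take a sequence $k_l$ that lowers $s$ over $[a,b]$. For $m(l)$ growing fast enough, $k_lh_{m(l)}\to\mathrm{id}$ on $[a,b]$ and $\limsup k_lh_{m(l)}(c)<s$. A subsequence contradicts minimality.

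*Step 3: local density on $I$.* Induct on $k$, the case $k=1$ being transitivity. Let $x,t$ be increasing $k$-tuples from $I$, and take $a<t_1$ and $c>t_k$ in $I$. Choose small disjoint open intervals $N_i\subset(a,t_k)$ around $t_i$ for $i<k$. By induction, some $x'\in Gx$ has $x'_i\in N_i$ for all $i<k$.

We may assume that $x'_k>t_k$. Indeed, if $x'_k\le t_k$, pick $b\in(x'_{k-1},x'_k)$ and apply Step 2 to $a<b<c$. For large $m$, the tuple $h_m^{-1}x'$ has its first $k-1$ entries in the $N_i$ and its last entry above $c$.

Now $x'=gx$ lies in the good interval $gI$. Step 2 applied to $x'_1<t_k<x'_k$ gives $(x'_1,\dots,x'_{k-1},t_k)\in\overline{Gx}$. Shrinking the $N_i$ gives $t\in\overline{Gx}$. ∎

**In Lemmas 4–7, assume that $G$ is not locally dense.** It is then rigid by Lemma 3.

There is a largest $n\ge1$ such that $G$ is $n$-transitive on some open interval $I$. Otherwise $G$ would be $k$-transitive on an interval $I_k$ for every $k$. Some translate $gI_k$ meets $I_2$. Any increasing $k$-tuple from $I_2$ can be moved into $gI_k\cap I_2$ by moving its two endpoints there. So $G$ would be $k$-transitive on $I_2$ for all $k$, and hence locally dense. **Fix this $n$ and $I$.**

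Say that a point $y$ is **tied** to a tuple $x$ if, in some identity neighborhood, every element that fixes $x$ also fixes $y$. The next lemma is the central step.

**Lemma 4 (Existence of tied points).** *Every open interval $I'\subseteq I$ contains $n+1$ distinct points, one of which is tied to the other $n$.*

*Proof.* Suppose not. We may take $I'$ bounded. I first show:

> $(*)$ For every tuple $p=(p_0,\dots,p_n)$ of distinct points of $I'$ and every identity neighborhood $V$, the set $\overline{Vp}$ has nonempty interior.

Suppose $(*)$ fails at $p$. Choose $V$ so small that $Z=\overline{V^5p}$ has empty interior and consists of tuples of distinct points of $I'$.

*Step 1: $\overline{V^4p}$ contains no nondegenerate segment parallel to a coordinate axis.* Suppose it contains $\{x\}\times[s,s']$, up to the order of the coordinates. Take an identity neighborhood $W\subseteq V$ such that $w[s,s']$ contains the middle third $M$ of $[s,s']$ for all $w\in W$. Then $Z\supseteq Wx\times M$. Since $x$ is movable, this set has interior by (E), a contradiction.

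*Step 2: chains of small steps.* The tuple $(p_0,p_2,\dots,p_n)$ is movable. So there is an interval $B=[p_0-r,p_0+r]\subset I'$, containing none of $p_1,\dots,p_n$, such that each $u\in B$ equals $vp_0$ for some $v\in V$ fixing $p_2,\dots,p_n$. Put $\|g\|=\max_{u\in B}|g(u)-u|$. By rigidity, there is $\varepsilon\in(0,r)$ such that $\|g\|\le2\varepsilon$ implies $g\in V$.

Let $W_m$ be a decreasing basis of identity neighborhoods. Let $K_m$ be the group generated by the elements of $W_m$ that fix $p_1,\dots,p_n$. It has no common fixed point in $B$, since such a point would be tied to $(p_1,\dots,p_n)$. The supremum of the orbit $K_mp_0$ is infinite or is a common fixed point. Hence some $g\in K_m$ has $\|g\|>r$.

Write $g$ as a product of generators, and stop at the first partial product with norm at least $\varepsilon$. This gives
$$\mathrm{id}=g_{m,0},\ \dots,\ g_{m,N_m},\qquad g_{m,i+1}\in W_mg_{m,i},\qquad\|g_{m,N_m}\|\ge\varepsilon.$$
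All these elements fix $p_1,\dots,p_n$. For large $m$ they have norm at most $2\varepsilon$, and so lie in $V$.

Let $A$ be the set of $u\in\mathbb R$ for which there are $u_m\to u$ with $\max_i|g_{m,i}(u_m)-u|\to0$. Equivalently, $A$ is the set where the 1-Lipschitz functions $u\mapsto\inf_{u'}\max_i|g_{m,i}(u')-u|$ tend to zero. So $A$ is closed. It contains $p_1,\dots,p_n$.

*Step 3: if $q\in V^2p$ has $n$ coordinates in $A$, its remaining coordinate is in $A$.* Write $q=(x,y)$, up to order, with all entries of $x$ in $A$. Let $x_m\to x$ be the tuple of witnessing sequences. By (E), $x_m=w_mx$ with $w_m\to\mathrm{id}$.

For large $m$, the tuples $g_{m,i}w_mq$ lie in $V^4p$. Their $x$-parts tend to $x$ uniformly in $i$. Their $y$-parts start at $w_my\to y$ and stay in the bounded interval $I'$, so they move by steps that tend to zero uniformly in $i$.

If $y\notin A$, then along a subsequence the $y$-parts travel a fixed positive distance from $y$ in a fixed direction. Their limit points fill a nondegenerate segment, contradicting Step 1.

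*Step 4: $B\subseteq A$.* By Step 3, $p_0\in A$. Let $u\in A\cap B$. Choose $q\in Vp$ with $q_0=u$ and $q_i=p_i$ for $i\ge2$. By Step 3, $q_1\in A$.

Since $u$ is not tied to $(q_1,\dots,q_n)$, there are $k\in V$ arbitrarily near the identity that fix $q_1,\dots,q_n$ and move $u$. Step 3, applied to $kq$ and $k^{-1}q$, puts $ku$ and $k^{-1}u$ in $A$. These points lie on opposite sides of $u$. Thus $A$ accumulates from both sides at every point of $A\cap B$. As $A$ is closed and contains $p_0$, it follows that $B\subseteq A$.

By monotonicity, $g_{m,N_m}$ now tends to the identity on the interior of $B$. By rigidity it tends to the identity in $G$, contradicting $\|g_{m,N_m}\|\ge\varepsilon$. This proves $(*)$.

*Step 5: $G$ is $(n+1)$-transitive on $I'$.* This is a standard category argument. Let $p$ be an increasing $(n+1)$-tuple from $I'$. If $Gp$ were covered by countably many closed nowhere dense sets, Baire's theorem in $G$ would put some $gVp$ inside one of them, contradicting $(*)$.

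So the analytic set $Gp$ is nonmeager, and hence comeager in a nonempty open set. After translating by an element of $G$, we may assume that this open set contains $p$. Any other increasing tuple $p'$ from $I'$ in this open set has an orbit that is comeager near $p'$. The two orbits therefore meet, and so coincide.

Thus the orbits partition the connected set of increasing $(n+1)$-tuples from $I'$ into open pieces. There is only one piece, contradicting the maximality of $n$. ∎

**Lemma 5 (The function defined by a tied point).** *Let $x_1,\dots,x_n,y$ be distinct points of $I$, with $y$ tied to $x=(x_1,\dots,x_n)$. For some identity neighborhood $U$, the formula $f(gx)=gy$, $g\in U$, defines a continuous function on the open set $Ux$. It is strictly monotone on each segment in $Ux$ parallel to a coordinate axis.*

*Proof.* Choose $U$ so that every element of $U^2$ that fixes $x$ also fixes $y$. Then $f$ is well defined. For each $u\in Ux$, we have $f(wu)=wf(u)$ for all $w$ near enough to the identity. Continuity follows from (E).

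Suppose $f$ is not strictly monotone on a segment parallel to the $i$th axis. Its restriction then has a weak local extremum at an interior point $u=gx$. Replacing $u_i$ by $f(u)=gy$ gives a movable tuple. By (E), there are $w$ arbitrarily near the identity that fix $u_l$ for $l\ne i$ and move $f(u)$ in either chosen direction. Then $wu$ lies on the segment near $u$, and $f(wu)=wf(u)$ contradicts extremality. ∎

I will use the following fact repeatedly: *an element $g\in H$ that normalizes $\mathrm{Tr}$ or $\mathrm{Aff}$ is affine.* Since $\mathrm{Tr}$ is the commutator subgroup of $\mathrm{Aff}$, in both cases $g(u+t)=g(u)+c(t)$. The function $c$ is additive and increasing, hence linear.

**Lemma 6 (The case $n\ge2$).** *If $n\ge2$, then $G$ is conjugate to $\mathrm{Proj}$ or to a subgroup of $\mathrm{Aff}$.*

*Proof.* *Step 1: $G$ is locally compact.* Take $x,y,U,f$ from Lemmas 4 and 5, and an identity neighborhood $V$ with $V^2\subseteq U$. Let $Q^+\subset Vx$ be a nondegenerate closed box centered at $x$. Let $Q=\prod_i Q_i$ be the concentric open box of half the size. Then $f(gu)=gf(u)$ for $g\in V$ and $u\in Q$.

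The set $Y=\{f(x_1,s,x_3,\dots,x_n):s\in Q_2\}$ is an open interval containing $y$. Choose an identity neighborhood $W\subseteq V$ such that $WQ\subseteq Q^+$ and $Wy$ lies in a compact subset of $Y$.

Let $g_m\in W$. By Helly's theorem, along a subsequence $g_m\to\varphi$ and $g_m^{-1}\to\psi$ pointwise, with nondecreasing extended-real limits. Continuity of $f$ gives
$$\varphi(f(u))=f(\varphi(u_1),\dots,\varphi(u_n)),\qquad u\in Q.\tag{A.2}$$

Each $v\in Y$ lies strictly between $f(x_1,s,x_3,\dots,x_n)$ and $f(x_1,s',x_3,\dots,x_n)$ for some $s,s'\in Q_2$. This remains true when $x_1$ is replaced by a nearby continuity point $u_1\in Q_1$ of $\varphi$. By the intermediate value theorem, $v=f(u)$ for some $u\in Q$ with this first coordinate. By Lemma 5, varying that coordinate parametrizes a neighborhood of $v$ homeomorphically. So (A.2) shows that $\varphi$ is finite and continuous at $v$.

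The same argument applies to $\psi$. Both sequences therefore converge locally uniformly on $Y$. Since $\varphi(y)\in Y$, for all $s$ near $y$ we have
$$g_l^{-1}g_m(s)\to\psi(\varphi(s))\qquad\text{as }l,m\to\infty.$$
Taking $l=m$ shows that the limit is $s$. By rigidity, $g_l^{-1}g_m\to\mathrm{id}$, and symmetrically $g_lg_m^{-1}\to\mathrm{id}$. The sequence is thus Cauchy in the two-sided uniformity and converges in $G$. Hence $W$ has compact closure.

*Step 2: identification of $G$.* Compact subgroups of $H$ are trivial, because the maximum of a compact orbit is a fixed point. By the Gleason–Yamabe theorem, the identity component $G^0$ is an open normal Lie subgroup of $G$. Being open, it is transitive. By Lie's theorem, we may assume it is $\mathrm{Tr}$, $\mathrm{Aff}$ or $\mathrm{Proj}$. In the first two cases, $G\subseteq\mathrm{Aff}$.

In the third case, let $g\in G$. The stabilizer of $u$ in $\mathrm{Proj}$ has fixed set $u+\pi\mathbb Z$. So $g$ maps this set onto $g(u)+\pi\mathbb Z$, and $g\in H_\pi$. After composing with an element of $\mathrm{Proj}$, we may assume that $g$ fixes $-\pi/2$, $0$ and $\pi/4$.

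On $(-\pi/2,\pi/2)$, the stabilizer of $-\pi/2$ in $\mathrm{Proj}$ acts as $\mathrm{Aff}$ in the coordinate $\tan u$. The map $g$ normalizes this action, so it is affine in that coordinate. It has two fixed points there, so $g=\mathrm{id}$. Hence $G=\mathrm{Proj}$. ∎

**Lemma 7 (The case $n=1$).** *If $n=1$, then $G$ is conjugate to a subgroup of $\mathrm{Aff}$.*

*Proof.* Let $\Gamma$ consist of the $\gamma\in H$ that commute with every element of some open subgroup of $G$. It is a group normalized by $G$. Since open subgroups are transitive, no nonidentity element of $\Gamma$ has a fixed point.

*Step 1: if $x\ne y$ lie in $I$ and $y$ is tied to $x$, then $y\in\Gamma x$.* Let $K$ be the stabilizer of $(x,y)$, and let $M=G/K$, a Hausdorff space. The map $\rho(gK)=gx$ is continuous, open by (E), and locally injective because $y$ is tied to $x$. So $\rho:M\to\mathbb R$ is a local homeomorphism.

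The component $M_0$ of the base coset is therefore open. Its preimage $G_1$ in $G$ is the stabilizer of $M_0$, an open subgroup. Any two points of $M_0$ are joined by an arc. Along it $\rho$ is continuous and locally injective, hence strictly monotone. So $\rho$ is injective on $M_0$.

It follows that $\gamma(gx)=gy$, $g\in G_1$, defines a surjection $\gamma:\mathbb R\to\mathbb R$ that commutes with $G_1$. Near $x$ it agrees with the function of Lemma 5. By transitivity, it is continuous and strictly monotone near every point, so it is a homeomorphism. It has no fixed point, so it is increasing. Thus $\gamma\in\Gamma$ and $\gamma x=y$.

*Step 2: $\Gamma$ is conjugate to a dense group of translations.* By Lemma 4 and Step 1, every subinterval of $I$ contains two points of one $\Gamma$-orbit. Hence $\Gamma$ is neither trivial nor cyclic, and Hölder's homomorphism $\tau$ has dense range.

Put $\theta(u)=\sup\{\tau(\gamma):\gamma(0)\le u\}$. This function is finite and nondecreasing, and $\theta(\gamma u)=\theta(u)+\tau(\gamma)$. Its range is dense, so it is continuous and onto.

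For $u<v$, we have $\theta(u)=\theta(v)$ exactly when $(u,v)$ contains no point of $\Gamma u$. Since $G$ normalizes $\Gamma$, it permutes the nondegenerate level intervals of $\theta$. Their endpoints form a countable invariant set, so there are none. Thus $\theta\in H$.

After conjugation by $\theta$, the closure of $\Gamma$ is $\mathrm{Tr}$. So $G$ normalizes $\mathrm{Tr}$ and lies in $\mathrm{Aff}$. ∎

**Lemma 8 (Closed transitive groups of the line).** *Every closed transitive subgroup of $H$ is conjugate in $H$ to one of $\mathrm{Aff}_S$, $\mathrm{Proj}$, $H_\pi$ and $H$.*

*Proof.* Each listed group is normalized by $u\mapsto-u$, so conjugacies may be taken increasing. By Lemmas 2, 6 and 7, it remains to consider $G\subseteq\mathrm{Aff}$.

If $G\subseteq\mathrm{Tr}$, transitivity gives equality. Otherwise $G$ contains a map $g$ with slope different from one. By transitivity, it contains a conjugate $g'$ with a different fixed point. Then $g^{-1}g'$ is a nontrivial translation, and conjugating it by powers of $g$ gives arbitrarily small translations. Since $G$ is closed, $\mathrm{Tr}\subseteq G$. The slopes then form a closed subgroup $S$ of $(0,\infty)$, and $G=\mathrm{Aff}_S$. ∎

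Density only lets a family match the observed probabilities approximately. The last lemma lets it match them exactly.

**Lemma 9 (Exact matching).** *Let $G$ be a dense, analytic, $k$-transitive subgroup of $H$. For all increasing $k$-tuples $x,x'$, the set $\{g\in G:gx=x'\}$ is dense in $\{g\in H:gx=x'\}$.*

*Proof.* Let $X$ be the space of increasing $k$-tuples, and let $e:H\to X$ be the continuous open map $e(g)=gx$. Let $O\subseteq H$ be nonempty and open. Countably many left translates of $O\cap G$ cover $G$, so countably many translates of $e(O\cap G)$ cover $X$. Hence $e(O\cap G)$ is nonmeager.

Apply this to $O\cap e^{-1}(N)$ for each nonempty open $N\subseteq e(O)$. The analytic set $e(O\cap G)$ is nonmeager in every such $N$, so it is comeager in $e(O)$.

Let $O_l$ be a countable basis of $H$. Choose $x''\in X$ outside all the meager sets $e(O_l)\setminus e(O_l\cap G)$. Every $O_l$ that meets the fiber $e^{-1}(x'')$ then meets it in an element of $G$. This proves the claim for $x''$. Left multiplication by an element of $G$ taking $x''$ to $x'$ proves it for $x'$. ∎

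### A.2 Proofs

Throughout, $G$ is the group of Lemma 1. The map $g\mapsto\Lambda\circ g$ is a homeomorphism from $H$ onto $\mathcal D$.

*Proof of Theorem 1.* By Lemma 1, $G$ is 2-transitive, and so is $\overline G$. The groups $\mathrm{Proj}$ and $H_\pi$ preserve the pairs at distance $\pi$. When $S$ is countable, $\mathrm{Aff}_S$ can take a given distance to only countably many others. By Lemma 8, $\overline G$ is therefore $H$ or $h^{-1}\mathrm{Aff}\,h$ for some $h\in H$, and these cases exclude each other.

The first case is (b). In the second, exactly one element of $\overline G$ takes a given increasing pair to another. Hence $G=\overline G$, and $G$ is not 3-transitive. Replacing $\Lambda$ by $\Lambda\circ h^{-1}$ gives (a).

In case (b), if $\mathcal F$ is measurable and $J$-saturated, then $G$ is analytic and $(J-1)$-transitive. Lemma 9 and (A.1) show that $\Theta_{\mathcal F}$ is dense in $\Theta_{\mathcal D}$, whose closure is $\mathcal B$. ∎

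*Proof of Theorem 2.* By Lemma 1, $G$ is transitive. By Lemma 8, $\overline G=h^{-1}G_0h$ with $G_0$ in the list. The closure of $\mathcal F$ is then $\{(\Lambda\circ h^{-1})\circ g\circ h:g\in G_0\}$. ∎

*Proof of Proposition 1.* (i) Choose the base distribution in Lemma 1 from the smaller family. After conjugation, $G$ strictly contains $\mathrm{Aff}$. So $G$ is 2-transitive and has a nonidentity element fixing two points. By Theorem 1, it is dense. I show that it is $k$-transitive for every $k$.

Fix an increasing $k$-tuple $x$ and $r>0$ such that the intervals $B_i=[x_i-3r,x_i+3r]$ are disjoint. Let $T_s(u)=u+s$. Choose $f_i\in H$ such that $f_i^{-1}$ has slope $1$ on $B_i$ and slope $4k$ on the other $B_l$. For $s\in[-r,r]^k$, put
$$\Psi(s)=(f_1T_{s_1}f_1^{-1})\cdots(f_kT_{s_k}f_k^{-1})\,x.$$
Then $\Psi(s)_l=x_l+s_l+\sum_{i\ne l}s_i/(4k)$, so $\|\Psi(s)-x-s\|_\infty\le r/4$.

By density and compactness of the cube, we can replace the $f_i$ by elements of $G$ and keep this error at most $r/2$. For $\|v\|_\infty\le r/2$, the map $s\mapsto v+x+s-\Psi(s)$ sends the cube into itself. Brouwer's theorem gives $s$ with $\Psi(s)=x+v$. Every orbit of increasing $k$-tuples is thus open, and by connectedness there is only one.

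Every element of $H$ therefore agrees with an element of $G$ on any given finite set. Now (A.1) gives $\Theta_{\mathcal F}=\Theta_{\mathcal D}$.

(ii) It suffices to exclude case (a), where we may take $h=\mathrm{id}$. The ratio
$$\frac{F^{-1}(0.6)-F^{-1}(0.4)}{F^{-1}(0.4)-F^{-1}(0.2)}$$
is constant on a location-scale family. For the mixture $F(y)=\tfrac12\Lambda(y)+\tfrac12\Lambda(y-M)$, it tends to infinity with $M$. ∎

*Proof of Proposition 2.* The orientation-preserving Möbius maps act simply transitively on positively oriented triples of the projective line. Hence $\mathrm{Proj}$ acts simply transitively on increasing triples with $x_3-x_1<\pi$. By (A.1), $x_{11}=gx_{10}$ for the unique $g\in\mathrm{Proj}$ with $gx_{00}=x_{01}$.

Since $\tan u-\tan v=\sin(u-v)/(\cos u\cos v)$, the quantity $R(u;x)$ is the cross-ratio of the four tangents. It is preserved by $g$, and for given $x$ it determines $u$ modulo $\pi$. The second equation holds because $g$ is increasing and commutes with translation by $\pi$. It fixes the remaining multiple of $\pi$. ∎

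*Proof of Proposition 3.* Fix a model with latent distributions in $\mathcal D$. Approximate $F_{00}$, the $F_{0t}$ and the $F_{d0}$ by members of $\mathcal F$. Keep the cutoffs, and define the other cells by parallel trends. By Assumption 3, the resulting $F^m_{dt}$ lie in $\mathcal F$. They converge to $F_{dt}$, so the effects satisfy $\Delta_j^m\to\Delta_j$.

Generate all samples from the same $\xi_{it}$ and the same treated responses. The sample from model $m$ differs from the original only if some $\xi_{it}$ lies between $p_{dt,l}$ and $p^m_{dt,l}$ for some $l$. The probability of this tends to zero. Under the original model, therefore, $\liminf_m\mathbb P(\Delta^m_j\in C)\ge1-\alpha$. Since $C$ is closed, the reverse Fatou lemma gives
$$\mathbb P(\Delta_j\in C)\ge\limsup_m\mathbb P(\Delta_j^m\in C)\ge1-\alpha.$$

In the two-by-two design, all points of $\Theta_{\mathcal D}$ arise from models with the same law of the observed sample. Each corresponding effect is thus covered with probability at least $1-\alpha$. By the same limiting argument, so are the effects corresponding to $\underline p_j$ and $\overline p_j$. Both are covered simultaneously with probability at least $1-2\alpha$. ∎
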